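\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}

\newcommand{\E}{\mathds{E}}
\newcommand{\R}{\mathds{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bs{w}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\g}{\bs{g}}
\newcommand{\e}{\bs{e}}
\newcommand{\bd}{\bs{d}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bG}{\bs{\mathcal{G}}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hF}{\widehat{F}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
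\newtheorem{algo}{Algorithm}

\title{Optimal Tracking in Competing Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teams of networked agents can imitate centralized stochastic gradient play while talking only to their neighbors. Existing guarantees for competing diffusion bound the mean-square error of this imitation by \(O(\mu^2)\), where \(\mu\) is the step-size. We determine the best possible order. For smooth costs, a corrected recursion with the same computation and communication budget brings the team centroids within \(O(\mu^3)\) of the centralized trajectory, and no streaming strategy does better on any incomplete graph. If samples may be revisited and gradients relayed, the order becomes \(\mu^4\) without delay, and \(\mu^{2m}\) for any \(m\) with a delay that does not depend on \(\mu\). We find the exact optimal exponent for every agent and every delay, and show that it is set by graph distances alone. The results cover any number of teams, directed graphs and non-convex costs.
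\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}
Let \(K\) agents be split into teams \(\cN^{(1)},\ldots,\cN^{(T)}\), with \(T\ge2\). Team \((t)\) controls the block \(w^{(t)}\) of the joint action \(w=\col\{w^{(t)}\}\in\R^M\) and seeks to minimize over this block:
\begin{align}
J^{(t)}(w)\triangleq\sum_{k\in\cN^{(t)}}\pi_k\,\E\, Q_k(w;\bs{x}_{k,i})
\end{align}
The weights \(\pi_k>0\) add up to one within each team. Agent \(k\) receives the sample \(\bs{x}_{k,i}\) at time \(i\), and the collections \(\{\bs{x}_{k,i}\}_k\) are independent and identically distributed over \(i\). Let \(\Pi_k\) be the coordinate projector onto the block of the team of agent \(k\), and set:
\begin{align}
\hf_{k,i}(w)\triangleq\Pi_k\nabla_wQ_k(w;\bs{x}_{k,i}),\qquad \hF_i(w)\triangleq\sum_{k=1}^K\pi_k\hf_{k,i}(w)
\end{align}
Their means are denoted by \(f_k(w)\) and \(F(w)\). A fusion center holding all samples would run:
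\begin{align}\label{eq:central}
\z_i=\z_{i-1}-\mu\hF_i(\z_{i-1}),\qquad \z_0=w_0
\end{align}
We compare a sequence \(\y_i\) with~\eqref{eq:central} in two ways. Its \emph{residual} \(\bd_i\) is defined by:
\begin{align}\label{eq:residual}
\y_i=\y_{i-1}-\mu\hF_i(\y_{i-1})-\mu\bd_i
\end{align}
and its \emph{tracking error} is \(\E\|\y_i-\z_i\|^2\), with both sequences driven by the same samples.

The main theorem of Vlaski and Sayed~\cite{Vlaski21} states that competing diffusion achieves \(\E\|\bd_i\|^2=O(\mu^2)\) after a transient, for two teams with Lipschitz and bounded gradients.\footnote{The statement in~\cite{Vlaski21} is written for individual iterates. We read it for the team centroids, as in~\cite[Lemma 3]{Zhao26}. In an individual iterate, fresh noise enters with the combination weights rather than with \(\pi_k\), which in general leaves a residual of order one.} This gives a tracking error of \(O(\mu^2)\) over \(O(1/\mu)\) iterations. Neither order can be improved for that recursion (Section~\ref{sec:example}). We therefore modify it. We reduce the mean-square residual to \(O(\mu^{2m})\) for any \(m\), under weaker conditions on the costs, and obtain the following worst-case orders for the tracking error.
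\begin{center}
\begin{tabular}{lllcl}
\toprule
Evaluations per sample & Output & Delay & Order & Upper, lower bound\\
\midrule
one (competing diffusion) & centroid & none & \(\mu^2\) & \cite{Vlaski21}, Sec.~\ref{sec:example}\\
one, on arrival & centroid & none & \(\mu^3\) & Thms.~\ref{th:stream},~\ref{th:lower}(i)\\
two or more & centroid & none & \(\mu^4\) & Thms.~\ref{th:replay},~\ref{th:lower}(ii)\\
\(r+1\) or more & agent \(k\) & \(\tau_r(k)\le\tau<\tau_{r+1}(k)\) & \(\mu^{2r+2}\) & Thms.~\ref{th:replay},~\ref{th:lower}(iii)\\
\bottomrule
\end{tabular}
\end{center}
The thresholds \(\tau_r(k)\) are given in~\eqref{eq:tau}. The last three rows are optimal among all strategies of their kind, where the second and third exclude certain graphs of small diameter. Optimality refers to the exponent of \(\mu\) in the tracking error on a fixed network. We do not optimize constants.

\subsection{Related Works}
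Competing diffusion was introduced in~\cite{Vlaski21}. Zhao, Cai and Sayed~\cite{Zhao26} developed variants for left-stochastic weights and bounded gradient disagreement, with \(O(\mu^2)\) consensus error, and proved convergence to a neighborhood of the Nash equilibrium under strong monotonicity. Moment stability and mean-square deviation are studied in~\cite{Shashkov25}, and several teams in~\cite{Perng26}. Closest to our question is the work of Wei and Wang~\cite{Wei26}. They compute the steady-state centroid bias of these methods in a quadratic zero-sum game, and its square is of order \(\mu^2\) outside special cases. A first-order expansion for cooperative networks appears in~\cite{Versini26}. Gradient tracking finds exact equilibria of deterministic multi-cluster games~\cite{Meng23}. In contrast, we follow the whole stochastic trajectory, and we bound what any strategy can achieve. We are not aware of earlier tracking guarantees beyond order \(\mu^2\) for stochastic competing networks, or of matching lower bounds.

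Our algorithms are built from known devices. The correction in Algorithm~\ref{alg:stream} is a damped form of exact diffusion~\cite{Yuan19} and of proportional-integral consensus~\cite{Freeman06}. Its ability to remove heterogeneity terms in cooperative stochastic learning is known~\cite{Yuan20}, and~\eqref{eq:stream1} below is a counterpart for games. Extrapolation is used against delays in games in~\cite{Fujimoto25}, and the shifted iterate in our analysis is in the spirit of~\cite{Stich19}. Algorithm~\ref{alg:replay} is a pipelined Picard iteration, as used in parallel time integration~\cite{Christlieb10} and parallel sampling~\cite{Shih23}. Provisional gradients are also replaced after the fact in~\cite{Zhu21}. The lower bounds combine the idea of pointer chasing~\cite{Nisan93} with the Gaussian conditioning technique for matrix-vector queries~\cite{Simchowitz18,Braverman20}. Oracle lower bounds for parallel and delayed optimization, such as~\cite{Woodworth18}, concern the optimality gap rather than the trajectory.

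\section{Algorithm Development}
\subsection{Network Model}
Every agent keeps an estimate \(\w_{k,i}\in\R^M\) of the joint action. Estimates of block \((t)\) are combined using a matrix \(A^{(t)}=[a^{(t)}_{\ell k}]\in\R^{K\times K}\), which gathers the within-team and cross-team weights of~\cite{Vlaski21}. We call the agents in \(\cN^{(t)}\) \emph{members} and all others \emph{outsiders}. The corresponding principal submatrices are \(A^{(t)}_{\rm in}\) and \(A^{(t)}_{\rm out}\).

\begin{assumption}[\textbf{Connectivity}]\label{as:graph}
Each \(A^{(t)}\) is non-negative with columns adding up to one, and \(a^{(t)}_{\ell k}=0\) whenever \(k\) is a member and \(\ell\) an outsider. The matrix \(A^{(t)}_{\rm in}\) is primitive with \(A^{(t)}_{\rm in}\pi^{(t)}=\pi^{(t)}\), where \(\pi^{(t)}\triangleq\col\{\pi_k\}_{k\in\cN^{(t)}}\). Every outsider can be reached from a member along positive weights of \(A^{(t)}\). \hfill\qed
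\end{assumption}

By Perron--Frobenius theory, the matrices
\begin{align}
R^{(t)}_{\rm in}\triangleq (A^{(t)}_{\rm in})^{\T}-\mathds{1}(\pi^{(t)})^{\T},\qquad R^{(t)}_{\rm out}\triangleq (A^{(t)}_{\rm out})^{\T}
\end{align}
all have spectral radius at most some \(\lambda<1\). The communication graph has an edge \(\ell\to k\) whenever some \(a^{(t)}_{\ell k}>0\). It is strongly connected, with directed distance \(\dist(\ell,k)\) and diameter \(D\). In round \(i\), an agent receives its sample, evaluates gradients, sends one message over each outgoing edge, and produces an output after reading its incoming messages. All agents start from a common \(w_0\), as in~\cite{Zhao26}. The \emph{centroid} of local vectors \(\w_{k,i}\) is the vector \(\w_{c,i}\) with blocks:
\begin{align}
\w^{(t)}_{c,i}\triangleq\sum_{k\in\cN^{(t)}}\pi_k\w^{(t)}_{k,i}
\end{align}

\subsection{Corrected Competing Diffusion}
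Competing diffusion has two persistent errors of size \(\mu\). Members are pulled apart by their different costs, and outsiders trail behind a moving opponent. An outsider behaves like an agent whose gradient in block \((t)\) is zero, so one integral correction can address both.

\begin{algo}[\textbf{Corrected competing diffusion}]\label{alg:stream}
Fix \(0<\gamma\le1-\lambda\) and set \(\w_{k,0}=\w_{k,-1}=w_0\), \(\bs{v}_{k,0}=0\). In round \(i\ge1\), for all \(k\) and \(t\):
\begin{align}
\bs{\phi}_{k,i}&=\w_{k,i-1}+\bs{v}_{k,i-1}-\mu\hf_{k,i}(\w_{k,i-1})\label{eq:adapt}\\
\w^{(t)}_{k,i}&=\sum_{\ell\in\cN^{(t)}}a^{(t)}_{\ell k}\bs{\phi}^{(t)}_{\ell,i} &&\text{if } k\in\cN^{(t)}\label{eq:member}\\
\w^{(t)}_{k,i}&=\sum_{\ell\notin\cN^{(t)}}a^{(t)}_{\ell k}\bs{\phi}^{(t)}_{\ell,i}+\sum_{\ell\in\cN^{(t)}}a^{(t)}_{\ell k}\left(2\w^{(t)}_{\ell,i-1}-\w^{(t)}_{\ell,i-2}\right) &&\text{if } k\notin\cN^{(t)}\label{eq:outsider}\\
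\bs{v}_{k,i}&=\bs{v}_{k,i-1}+\gamma\left(\w_{k,i}-\bs{\phi}_{k,i}\right)\label{eq:integral}
\end{align}
\end{algo}

Dropping \(\bs{v}_{k,i}\) and the extrapolation in~\eqref{eq:outsider} recovers the algorithm of~\cite{Vlaski21}. The number of gradient evaluations and the size of the messages are unchanged. With two teams, only past actions cross the team boundary, exactly as before.

\subsection{Competing Replay}
An agent must evaluate a new sample before recent samples from distant agents can influence it. Our second strategy lets it repeat the evaluation once better information has arrived. The waiting times are:
\begin{align}\label{eq:tau}
c(\ell,k)\triangleq\max\{\dist(\ell,k)-1,0\},\qquad \tau_0(k)\triangleq0,\qquad \tau_r(k)\triangleq\max_{\ell}\left\{\tau_{r-1}(\ell)+c(\ell,k)\right\}
\end{align}
Let \(h\triangleq\max\{D-1,1\}\). Induction on \(r\) gives \(\tau_r(k)\le\tau_{r+1}(k)\le\tau_r(k)+h\).

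\begin{algo}[\textbf{Competing replay with \(m\) passes}]\label{alg:replay}
Set \(\y_0^{[r]}=w_0\) and \(\g^{[0]}_i=0\), and define recursively for \(i\ge1\):
\begin{align}
\g_i^{[s]}&=\hF_i\big(\y_{i-1}^{[s-1]}\big), && 1\le s\le m\label{eq:pass}\\
\y_i^{[r]}&=w_0-\mu\sum_{j=1}^{i}\g_j^{[\min\{m,\;r+\lfloor (i-j)/h\rfloor\}]}, && 0\le r\le m\label{eq:level}
\end{align}
Agent \(\ell\) evaluates its share \(\hf_{\ell,j}(\y_{j-1}^{[s-1]})\) of \(\g_j^{[s]}\) in round \(j+\tau_{s-1}(\ell)\). The result is relayed to all agents along shortest paths.
\end{algo}

Each agent makes at most \(m\) evaluations per round. Terms of~\eqref{eq:level} with \(j\le i-mh\) are final and can be stored as a running sum. This strategy asks more of the network than Algorithm~\ref{alg:stream}, since gradient values are relayed, also between teams. Samples are never shared.

\begin{lemma}[\textbf{Availability}]\label{lem:available}
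The schedule of Algorithm~\ref{alg:replay} is feasible, and agent \(k\) knows \(\y_i^{[r]}\) at the end of round \(i+\tau_r(k)\).
\end{lemma}
\begin{proof}
We use induction on \(i\), the case \(i=0\) being clear. For \(j\le i\), agent \(\ell\) knows \(\y^{[s-1]}_{j-1}\) before round \(j+\tau_{s-1}(\ell)\) and can evaluate on schedule. The result reaches \(k\) by the end of round \(j+\tau_{s-1}(\ell)+c(\ell,k)\le j+\tau_s(k)\). The pass \(s\) used for sample \(j\) in~\eqref{eq:level} satisfies \(r\le s\le r+(i-j)/h\). Hence \(j+\tau_s(k)\le j+\tau_r(k)+(s-r)h\le i+\tau_r(k)\).
\end{proof}

\section{Convergence Analysis}
We write \(\|\bs{x}\|_p\triangleq(\E\|\bs{x}\|^p)^{1/p}\) and let \(\cF_i\) be generated by the samples up to time \(i\). Both \(\w_{k,i}\) and \(\y^{[r]}_i\) are \(\cF_i\)-measurable.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
For a given \(p\in\{2,4\}\), there is \(\delta>0\) such that for all \(k,w,w'\):
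\begin{align}
\|\hf_{k,i}(w)-\hf_{k,i}(w')\|_p\le\delta\|w-w'\|,\qquad \|\hf_{k,i}(0)\|_p\le\delta
\end{align}
Unless stated otherwise, \(p=2\). \hfill\qed
\end{assumption}

\begin{assumption}[\textbf{Time horizon}]\label{as:horizon}
One of the following holds.
\begin{itemize}
\item[(a)] The game is arbitrary, and we consider \(i\le c_0/\mu\) for a fixed \(c_0\).
\item[(b)] \((F(w)-F(w'))^{\T}(w-w')\ge\nu\|w-w'\|^2\) for some \(\nu>0\) and all \(w,w'\), and we consider all \(i\).
\item[(c)] \(\|\hf_{k,i}(w)\|_p\le G\) for all \(k,w\), and we consider all \(i\). \hfill\qed
\end{itemize}
\end{assumption}

Case (c) contains the conditions placed on the costs in~\cite{Vlaski21}. Cases (a) and (b) need no bound on the gradients or on their disagreement. We describe the gradient noise \(\widetilde f_{k,i}\triangleq\hf_{k,i}-f_k\) by the smallest constants \(\sigma,\beta\) with:
\begin{align}\label{eq:noise}
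\|\widetilde f_{k,i}(w)\|_2\le\sigma(1+\|w\|),\qquad \|\widetilde f_{k,i}(w)-\widetilde f_{k,i}(w')\|_2\le\beta\|w-w'\|
\end{align}
In case (c) the factor \(1+\|w\|\) is omitted. Both constants are finite, and \(\beta=0\) for additive noise. The map \(\hF_i\) satisfies Assumption~\ref{as:smooth} with \(L\triangleq T\delta\) in place of \(\delta\). By independence, these bounds hold conditionally at \(\cF_{i-1}\)-measurable arguments.

In this section \(\mu\) is sufficiently small. The threshold on \(\mu\) and the generic constant \(C\) depend only on the network, \(\gamma\), \(w_0\) and the constants in the hypotheses. They do not depend on \(i\) or \(m\), and \(C\) does not depend on \(\mu\). We first convert bounds on the residual into bounds on the trajectory.

\begin{lemma}[\textbf{Perturbed centralized recursion}]\label{lem:perturb}
Consider case (a) or (b). Let \(\y_i\) be \(\cF_i\)-measurable with \(\y_0=w_0\) and residual \(\bd_i\).
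\begin{itemize}
\item[(i)] If \(\|\bd_i\|_p\le C\mu(1+\max_{j<i}\|\y_j\|_p)\) for all \(i\), then \(\|\y_i\|_p\le C\).
\item[(ii)] If \(\bd_i=\bs{n}_i+\bs{\rho}_i\) with \(\E\{\bs{n}_i|\cF_{i-1}\}=0\), then:
\begin{align}
\E\|\y_i-\z_i\|^2\le C\sum_{j=1}^i\kappa^{i-j}\left(\mu^2\,\E\|\bs{n}_j\|^2+\mu\,\E\|\bs{\rho}_j\|^2\right)
\end{align}
where \(\kappa=1\) in case (a) and \(\kappa=1-\mu\nu/2\) in case (b). In both cases \(\sum_{j=1}^i\kappa^{i-j}\le C/\mu\).
\end{itemize}
\end{lemma}
\begin{proof}
(i) In case (a), \(1+\max_{j\le i}\|\y_j\|_p\) grows by a factor of at most \(1+C\mu\) per step, which suffices. In case (b), \(F\) has a unique zero \(z^\star\), and \(\|z^\star\|\le L/\nu\). Write \(\y_i-z^\star=\bs{a}+\bs{b}-\mu\bd_i\) with \(\bs{a}=\y_{i-1}-z^\star-\mu F(\y_{i-1})\) and \(\bs{b}=-\mu(\hF_i-F)(\y_{i-1})\). Then \(\|\bs{a}\|^2\le(1-\mu\nu)\|\y_{i-1}-z^\star\|^2\). Since \(\E\{\bs{b}|\cF_{i-1}\}=0\), we have \(\|\bs{a}+\bs{b}\|_p^2\le\|\bs{a}\|_p^2+4\|\bs{b}\|_p^2\). For \(p=2\) this follows from orthogonality, and for \(p=4\) from Cauchy--Schwarz and:
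\begin{align}
\|a+b\|^4\le\|a\|^4+4\|a\|^2a^{\T}b+8\|a\|^2\|b\|^2+3\|b\|^4
\end{align}
Let \(B=1+\|w_0-z^\star\|\). If \(\|\y_j-z^\star\|_p\le B\) for all \(j<i\), then \(\|\y_i-z^\star\|_p\le((1-\mu\nu)B^2+C\mu^2)^{1/2}+C\mu^2\le B\). The claim follows by induction.

(ii) Let \(\bs{\Delta}_i=\y_i-\z_i\). The conditional mean of \(\bs{\Delta}_i+\mu\bs{\rho}_i\) given \(\cF_{i-1}\) is \(\bs{\Delta}_{i-1}-\mu(F(\y_{i-1})-F(\z_{i-1}))\). Separating mean and variance gives:
\begin{align}
\E\|\bs{\Delta}_i+\mu\bs{\rho}_i\|^2\le(1+2\mu\omega+C\mu^2)\,\E\|\bs{\Delta}_{i-1}\|^2+2\mu^2\,\E\|\bs{n}_i\|^2
\end{align}
with \(\omega=L\) in case (a) and \(\omega=-\nu\) in case (b). By Young's inequality, \(\|\bs{\Delta}_i\|^2\le(1+\mu|\omega|)\|\bs{\Delta}_i+\mu\bs{\rho}_i\|^2+C\mu\|\bs{\rho}_i\|^2\). The resulting coefficient of \(\E\|\bs{\Delta}_{i-1}\|^2\) is at most \(1+C\mu\) in case (a) and at most \(1-\mu\nu/2\) in case (b). Iterating completes the proof.
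\end{proof}

\subsection{One Evaluation per Sample}
For Algorithm~\ref{alg:stream}, introduce:
\begin{align}
\g_{k,i}\triangleq\hf_{k,i}(\w_{k,i-1}),\qquad \g_{c,i}\triangleq\sum_k\pi_k\g_{k,i},\qquad \e_{k,i}\triangleq\w_{k,i}-\w_{c,i}
\end{align}
and let \(\bG_i\triangleq\col\{\g_{k,i}\}\) and \(\e_i\triangleq\col\{\e_{k,i}\}\). All of these are zero for \(i\le0\). Step~\eqref{eq:member} preserves the \(\pi\)-weighted average over members, so by~\eqref{eq:integral} the centroid of the \(\bs{v}_{k,i}\) stays at zero. It follows that \(\w_{c,i}=\w_{c,i-1}-\mu\g_{c,i}\), and the residual of the centroid is:
\begin{align}\label{eq:dcentroid}
\bd_i=\sum_k\pi_k\left(\hf_{k,i}(\w_{k,i-1})-\hf_{k,i}(\w_{c,i-1})\right)
\end{align}
The next lemma shows that disagreement, both within and across teams, is driven only by changes in the gradients. As a result it telescopes over time.

\begin{lemma}[\textbf{Telescoping disagreement}]\label{lem:telescope}
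There are \(\theta\in(0,1)\) and deterministic matrices \(H_n\), independent of \(\mu\), with \(\|H_n\|\le C\theta^n\) and:
\begin{align}\label{eq:telescope}
\e_i=\mu\sum_{j=1}^iH_{i-j}(\bG_j-\bG_{j-1})=\mu(\bs{u}_i-\bs{u}_{i-1}),\qquad \bs{u}_i\triangleq\sum_{j=1}^iH_{i-j}\bG_j
\end{align}
\end{lemma}
\begin{proof}
Fix one coordinate of block \((t)\) and one of the two groups, members or outsiders. Stack this coordinate of \(\e_{k,i}\), \(\bs{v}_{k,i}\), \(\g_{k,i}-\g_{c,i}\) and \(\bs{\phi}_{k,i}-\w_{c,i}\) over the group into \(\e_i'\), \(\bs{v}_i'\), \(\g_i'\) and \(\bs{\phi}_i'\). Then~\eqref{eq:adapt}--\eqref{eq:integral} become:
\begin{align}
\bs{\phi}'_i=\e'_{i-1}+\bs{v}'_{i-1}-\mu\g'_i,\qquad \e'_i=R\bs{\phi}'_i+\bs{b}_i,\qquad \bs{v}'_i=\bs{v}'_{i-1}+\gamma(\e'_i-\bs{\phi}'_i)
\end{align}
For members, \((\pi^{(t)})^{\T}\bs{\phi}'_i=0\), so we may take \(R=R^{(t)}_{\rm in}\) and \(\bs{b}_i=0\). For outsiders, \(R=R^{(t)}_{\rm out}\), and entry \(k\) of \(\bs{b}_i\) is the chosen coordinate of:
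\begin{align}\label{eq:input}
\sum_{\ell\in\cN^{(t)}}a^{(t)}_{\ell k}\left(2\e_{\ell,i-1}-\e_{\ell,i-2}+\mu(\g_{c,i}-\g_{c,i-1})\right)
\end{align}
Here we used \(2\w_{c,i-1}-\w_{c,i-2}-\w_{c,i}=\mu(\g_{c,i}-\g_{c,i-1})\). The state \(\bs{\xi}_i=\col\{\e'_i,\bs{v}'_i-\mu\g'_i\}\) starts from \(\bs{\xi}_0=0\) and satisfies:
\begin{align}\label{eq:state}
\bs{\xi}_i=\mathcal{B}\left(\bs{\xi}_{i-1}-\mu\begin{bmatrix}0\\ \g'_i-\g'_{i-1}\end{bmatrix}\right)+\begin{bmatrix}\bs{b}_i\\ \gamma\bs{b}_i\end{bmatrix},\qquad
\mathcal{B}\triangleq\begin{bmatrix}R&R\\-\gamma(I-R)&I-\gamma(I-R)\end{bmatrix}
\end{align}

We check that \(\mathcal{B}\) is stable. Triangularizing \(R\) shows that the eigenvalues of \(\mathcal{B}\) are the roots of \(x^2+ax+\alpha\), where \(\alpha\) ranges over the eigenvalues of \(R\) and \(a=-(1+\alpha)+\gamma(1-\alpha)\). By the Schur--Cohn test, both roots lie in the open unit disc if \(|a-\alpha\bar a|<1-|\alpha|^2\). We have \(a-\alpha\bar a=-(1-|\alpha|^2)+\gamma\chi\) with \(\chi=(1-\alpha)-\alpha(1-\bar\alpha)\). Since \(\operatorname{Re}\chi=|1-\alpha|^2\) and \(|\chi|\le|1-\alpha|(1+|\alpha|)\):
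\begin{align}
|a-\alpha\bar a|^2-(1-|\alpha|^2)^2\le\gamma|1-\alpha|^2(1+|\alpha|)\big[\gamma(1+|\alpha|)-2(1-|\alpha|)\big]<0
\end{align}
where the last step uses \(\gamma\le1-\lambda\le1-|\alpha|\).

The errors of the members are thus the output of a stable time-invariant linear system, started at rest, with input \(\mu(\bG_i-\bG_{i-1})\). By~\eqref{eq:input}, so is \(\bs{b}_i\), and by~\eqref{eq:state}, so are the errors of the outsiders. Taking \(H_n\) as the impulse response gives the first identity in~\eqref{eq:telescope}. The second is a shift of the summation index.
\end{proof}

\begin{theorem}[\textbf{Learning dynamics of corrected diffusion}]\label{th:stream}
Under Assumptions~\ref{as:graph}--\ref{as:horizon}, the residual of the centroid of Algorithm~\ref{alg:stream} satisfies:
\begin{align}\label{eq:stream1}
\E\|\bd_i\|^2\le C\left(\sigma^2\mu^2+\mu^4+\mu^2\theta^{2i}\right)
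\end{align}
Suppose further that \(p=4\) and that the Jacobians \(\nabla f_k\) are Lipschitz. Then, over any \(n\ge1/\mu\) consecutive iterations within the horizon:
\begin{align}\label{eq:stream2}
\E\Big\|\frac1n\sum_{j=i+1}^{i+n}\bd_j\Big\|^2\le C\left(\beta^2\sigma^2\mu^3+\mu^4\right)
\end{align}
and, in cases (a) and (b):
\begin{align}\label{eq:stream3}
\E\|\w_{c,i}-\z_i\|^2\le C\left(\beta^2\sigma^2\mu^3+\mu^4\right)
\end{align}
\end{theorem}
\begin{proof}
\emph{Moments.} Let \(\Gamma_i=\max_{j\le i}\|\bG_j\|_p\), which is finite by induction on \(i\). Lemma~\ref{lem:telescope} gives \(\|\e_j\|_p\le C\mu\Gamma_i\) for \(j\le i\). Therefore \(\|\bd_i\|_p\le C\mu\Gamma_i\) and:
\begin{align}
\Gamma_i\le C\big(1+\max_{j<i}\|\w_{c,j}\|_p\big)+C\mu\Gamma_i
\end{align}
For small \(\mu\), the last term can be absorbed on the left. In cases (a) and (b), Lemma~\ref{lem:perturb}(i) then bounds \(\|\w_{c,i}\|_p\), and hence \(\Gamma_i\) and \(\|\w_{k,i}\|_p\), by \(C\). In case (c), \(\Gamma_i\le C\) by assumption. In all cases:
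\begin{align}\label{eq:moments}
\|\bs{u}_i\|_p\le C,\qquad \|\e_i\|_p+\|\w_{c,i}-\w_{c,i-1}\|_p+\|\w_{k,i}-\w_{k,i-1}\|_p\le C\mu
\end{align}

\emph{Size of the residual.} By~\eqref{eq:noise} and~\eqref{eq:moments}, \(\|\bG_j-\bG_{j-1}\|_2\le C(\sigma+\mu)\) for \(j\ge2\), while \(\|\bG_1\|_2\le C\). Substituting into~\eqref{eq:telescope} gives:
\begin{align}\label{eq:efine}
\|\e_i\|_2\le C\left(\sigma\mu+\mu^2+\mu\theta^i\right)
\end{align}
Since \(\|\bd_i\|_2\le C\|\e_{i-1}\|_2\), this proves~\eqref{eq:stream1}.

\emph{Structure of the residual.} Let \(\bs{n}_i=\bd_i-\E\{\bd_i|\cF_{i-1}\}\). By~\eqref{eq:noise} and~\eqref{eq:dcentroid}, \(\|\bs{n}_i\|_2\le C\beta\|\e_{i-1}\|_2\). Define the bounded matrix \(\bs{\Lambda}_i=[\pi_1\nabla f_1(\w_{c,i}),\ldots,\pi_K\nabla f_K(\w_{c,i})]\). By Taylor's theorem, \(\E\{\bd_i|\cF_{i-1}\}\) differs from \(\bs{\Lambda}_{i-1}\e_{i-1}\) by at most \(C\|\e_{i-1}\|^2\). With \(\bs{\zeta}_i=\mu\bs{\Lambda}_{i-1}\bs{u}_{i-1}\) and \(\bs{\zeta}_0=0\), Lemma~\ref{lem:telescope} yields:
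\begin{align}
\bs{\Lambda}_{i-1}\e_{i-1}=\bs{\zeta}_i-\bs{\zeta}_{i-1}-\mu(\bs{\Lambda}_{i-1}-\bs{\Lambda}_{i-2})\bs{u}_{i-2}
\end{align}
The \(\|\cdot\|_2\)-norm of the last term is at most \(C\mu\|\w_{c,i-1}-\w_{c,i-2}\|_4\|\bs{u}_{i-2}\|_4\). Using~\eqref{eq:moments} with \(p=4\), we arrive at:
\begin{align}\label{eq:split}
\bd_i=\bs{n}_i+(\bs{\zeta}_i-\bs{\zeta}_{i-1})+\bs{\rho}_i,\qquad \|\bs{\zeta}_i\|_2\le C\mu,\qquad \|\bs{\rho}_i\|_2\le C\mu^2
\end{align}
The \(\bs{n}_i\) are mutually orthogonal. By~\eqref{eq:efine} and~\eqref{eq:split}, the left side of~\eqref{eq:stream2} is at most \(C(\beta^2\sigma^2\mu^2/n+\mu^2/n^2+\mu^4)\), which proves~\eqref{eq:stream2}.

\emph{Trajectory.} The sequence \(\y_i=\w_{c,i}+\mu\bs{\zeta}_i\) starts at \(w_0\), and \(\|\y_i-\w_{c,i}\|_2\le C\mu^2\). Its residual is \(\bs{n}_i+\bs{\rho}_i'\), where \(\bs{\rho}_i'=\bs{\rho}_i+\hF_i(\w_{c,i-1})-\hF_i(\y_{i-1})\) satisfies \(\|\bs{\rho}_i'\|_2\le C\mu^2\). Lemma~\ref{lem:perturb}(ii) and~\eqref{eq:efine} give:
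\begin{align}
\E\|\y_i-\z_i\|^2\le C\sum_{j=1}^i\kappa^{i-j}\left(\beta^2\sigma^2\mu^4+\mu^4\theta^{2j}+\mu^5\right)\le C\left(\beta^2\sigma^2\mu^3+\mu^4\right)
\end{align}
and~\eqref{eq:stream3} follows.
\end{proof}

Heterogeneity and lag thus contribute only at order \(\mu^4\). The \(\mu^3\) term is due to multiplicative noise, and vanishes when the noise is additive.

\subsection{Several Evaluations per Sample}
We now show that every pass of Algorithm~\ref{alg:replay} gains a factor \(\mu^2\) in mean square. Neither fourth moments nor Lipschitz Jacobians are needed. Let \(\epsilon\triangleq2hL\mu\le1/4\), and redefine \(\Gamma_i\triangleq\max_{1\le j\le i}\|\g_j^{[1]}\|_2\) with \(\Gamma_0=0\).

\begin{lemma}[\textbf{Contraction across passes}]\label{lem:passes}
For all \(i\ge1\) and \(1\le r\le m\):
\begin{align}
\|\g_i^{[r]}-\g_i^{[r-1]}\|_2\le\epsilon^{r-1}\Gamma_i,\qquad \|\y_i^{[r]}-\y_i^{[r-1]}\|_2\le\epsilon^{r}\Gamma_i/L
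\end{align}
\end{lemma}
\begin{proof}
We use induction on \(i\), noting that the second bound is trivial at \(i=0\). The first bound holds for \(r=1\) by definition. For \(r\ge2\), it follows from~\eqref{eq:pass} and the second bound at time \(i-1\). With \(s_j=r+\lfloor(i-j)/h\rfloor\), relation~\eqref{eq:level} gives:
\begin{align}\label{eq:leveldiff}
\y_i^{[r]}-\y_i^{[r-1]}=-\mu\sum_{1\le j\le i:\;s_j\le m}\left(\g_j^{[s_j]}-\g_j^{[s_j-1]}\right)
\end{align}
Each value \(s\ge r\) is taken by at most \(h\) of the \(s_j\). The norm of~\eqref{eq:leveldiff} is therefore at most \(\mu h\Gamma_i\sum_{s\ge r}\epsilon^{s-1}\le2\mu h\epsilon^{r-1}\Gamma_i=\epsilon^r\Gamma_i/L\).
\end{proof}

\begin{theorem}[\textbf{Learning dynamics to any order}]\label{th:replay}
Under Assumptions~\ref{as:graph}--\ref{as:horizon}, the sequence \(\y_i^{[m]}\), which every agent \(k\) obtains with delay \(\tau_m(k)\le mh\), satisfies from the first iteration on:
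\begin{align}\label{eq:replay1}
\y_i^{[m]}=\y_{i-1}^{[m]}-\mu\hF_i\big(\y_{i-1}^{[m]}\big)-\mu\bd_i,\qquad \E\|\bd_i\|^2\le C(2hL\mu)^{2m}
\end{align}
In cases (a) and (b), the estimate \(\y_i^{[r]}\), available to agent \(k\) with delay \(\tau_r(k)\), satisfies:
\begin{align}\label{eq:replay2}
\E\|\y_i^{[r]}-\z_i\|^2\le C(2hL\mu)^{2r+2},\qquad 0\le r<m
\end{align}
In the same cases and with \(m=2\), the local outputs
\begin{align}\label{eq:output}
\w_{k,i}\triangleq\y_i^{[0]}-\mu\sum_{j=\max\{1,\,i-h+1\}}^{i}\hf_{k,j}\big(\y^{[0]}_{j-1}\big)
\end{align}
are available without delay, and their centroid satisfies \(\E\|\w_{c,i}-\z_i\|^2\le C\mu^4\).
\end{theorem}
\begin{proof}
The delays are those of Lemma~\ref{lem:available}. By~\eqref{eq:level}, \(\y_i^{[m]}=\y_{i-1}^{[m]}-\mu\g_i^{[m]}\), so that \(\bd_i=\hF_i(\y_{i-1}^{[m-1]})-\hF_i(\y_{i-1}^{[m]})\). Lemma~\ref{lem:passes} gives:
\begin{align}\label{eq:two}
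\|\bd_i\|_2\le\epsilon^m\Gamma_i,\qquad \|\y_i^{[m]}-\y_i^{[r]}\|_2\le2\epsilon^{r+1}\Gamma_i/L
\end{align}
In case (c), \(\Gamma_i\le TG\). Otherwise, let \(Y_i=1+\max_{j<i}\|\y_j^{[m]}\|_2\). The second bound in~\eqref{eq:two} with \(r=0\) shows that \(\Gamma_i\le LY_i+2\epsilon\Gamma_i\), and hence \(\Gamma_i\le2LY_i\). Thus \(\|\bd_i\|_2\le2L\epsilon Y_i\), and Lemma~\ref{lem:perturb}(i) yields \(\Gamma_i\le C\). This proves~\eqref{eq:replay1}.

Lemma~\ref{lem:perturb}(ii) with \(\bs{n}_i=0\) gives \(\E\|\y_i^{[m]}-\z_i\|^2\le C\epsilon^{2m}\). Combining this with~\eqref{eq:two} proves~\eqref{eq:replay2}.

The sum in~\eqref{eq:output} consists of the first-pass evaluations of agent \(k\) itself, made in rounds \(j\le i\). By~\eqref{eq:leveldiff} with \(r=1\), the centroid of~\eqref{eq:output} differs from \(\y_i^{[1]}\) by at most \(h\) terms of the form \(\mu(\g_j^{[2]}-\g_j^{[1]})\). Hence \(\|\w_{c,i}-\y_i^{[1]}\|_2\le C\mu^2\), and~\eqref{eq:replay2} with \(r=1\) completes the proof.
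\end{proof}

\section{Optimality Results}
\subsection{Competing Diffusion}\label{sec:example}
We first verify that the recursion of~\cite{Vlaski21} is limited to order \(\mu^2\) on every network, even without noise or heterogeneity within teams. Take scalar blocks, with \(Q_k=\frac12(w^{(1)}-w^{(2)})^2\) on team \((1)\) and \(Q_k=\frac12(w^{(t)})^2\) on each other team \((t)\). Start from \(w_0^{(2)}=1\), with the other blocks at zero, and let \(0<\mu<1\).

The members of team \((2)\) hold exactly \(z_i^{(2)}=(1-\mu)^i\). For \(i\ge1\), the estimate of an outsider is a convex combination of \(z_0^{(2)},\ldots,z_{i-1}^{(2)}\), and so exceeds \(z_i^{(2)}\) by at least \(\mu(1-\mu)^{i-1}\). The centroid residual therefore has \(-d_i^{(1)}\ge\mu(1-\mu)^{i-2}\) for \(i\ge2\). The gap \(\Delta_i=w^{(1)}_{c,i}-z^{(1)}_i\) satisfies \(\Delta_1=0\) and \(\Delta_i=(1-\mu)\Delta_{i-1}-\mu d_i^{(1)}\), which gives:
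\begin{align}
\Delta_i\ge(i-1)\mu^2(1-\mu)^{i-2}
\end{align}
At \(i=\lceil1/\mu\rceil\), both \(\|d_i\|^2\) and \(\Delta_i^2\) are at least \((e^{-2}-o(1))\mu^2\). For Algorithm~\ref{alg:stream}, both are \(O(\mu^4)\) by Theorem~\ref{th:stream}.

\subsection{Arbitrary Strategies}
In a \emph{\(q\)-evaluation strategy}, the agents know the graph, the step-size, the losses and the law of the data. They share a random seed and may send messages of any size. They learn about \(\bs{x}_{k,i}\) only through at most \(q\) evaluations of \(\hf_{k,i}\), made by agent \(k\) at adaptively chosen points in round \(i\) or later. The strategy is \emph{streaming} if \(q=1\) and the evaluation is made in round \(i\). Messages travel one edge per round, which implies the following rule.
\begin{quote}
\emph{Causality.} Results obtained by agent \(\ell\) after round \(n\) cannot affect the points chosen by an agent \(k\ne\ell\) in rounds up to \(n+\dist(\ell,k)\), nor its outputs in rounds up to \(n+\dist(\ell,k)-1\).
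\end{quote}

A single quadratic game, which does not depend on \(\mu\), yields all of the lower bounds. Let every block have dimension \(N\ge4q\). A sample consists of \(\bs{s}_{k,i}\in\R^M\), Gaussian with mean zero and covariance \(I/N\), and of \(\bU_{k,i}=(\bs{X}_{k,i}+\bs{X}_{k,i}^{\T})/\sqrt{2N}\), where \(\bs{X}_{k,i}\in\R^{M\times M}\) has independent standard Gaussian entries. All of these are independent. Set:
\begin{align}\label{eq:hard}
Q_k(w;U,s)\triangleq\frac12\|\Pi_kw\|^2+\frac1{\pi_k}\left(\frac12w^{\T}Uw+s^{\T}w\right)
\end{align}
Here \(f_k(w)=\Pi_kw\) and \(F(w)=w\), so all hypotheses of Theorems~\ref{th:stream} and~\ref{th:replay} hold with \(p=4\), in both cases (a) and (b). The centralized recursion reads:
\begin{align}\label{eq:hardrec}
\z_i=(1-\mu)\z_{i-1}-\mu\sum_k\Pi_k\left(\bU_{k,i}\z_{i-1}+\bs{s}_{k,i}\right)
\end{align}
The following fact is standard (compare~\cite{Simchowitz18,Braverman20}). We include its proof.

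\begin{lemma}[\textbf{Unexplored directions}]\label{lem:gauss}
Let \(\bU\) be distributed as \(\bU_{k,i}\) and independent of a \(\sigma\)-field \(\mathcal{K}\). For \(j=1,\ldots,q\), let the vector \(\bs{a}_j\) be determined by \(\mathcal{K}\) and \(\bU\bs{a}_1,\ldots,\bU\bs{a}_{j-1}\). Let \(\cH\) be generated by \(\mathcal{K}\) and all \(q\) products, and let \(\bP\) project onto the orthogonal complement of \(\bs{a}_1,\ldots,\bs{a}_q\). Then \(\bU-\bP\bU\bP\) is \(\cH\)-measurable, \(\E\{\bP\bU\bP|\cH\}=0\), and for every \(\cH\)-measurable \(\z\):
\begin{align}
\Cov(\bU\z\,|\,\cH)\succeq\|\bP\z\|^2\bP/N
\end{align}
\end{lemma}
\begin{proof}
Let \(\bP_j\) be the projector associated with the first \(j\) vectors, and \(\bU'\) an independent copy of \(\bU\). We claim that, given \(\mathcal{K}\) and the first \(j\) products, \(\bU-\bP_j\bU\bP_j\) is known and \(\bP_j\bU\bP_j\) has the law of \(\bP_j\bU'\bP_j\). This is clear for \(j=0\). Under the conditioning at step \(j\), the projector \(\bP_{j+1}\) is fixed. The law of \(\bU'\) is isotropic Gaussian on the symmetric matrices with the Frobenius inner product, and \(X\mapsto\bP_{j+1}X\bP_{j+1}\) is an orthogonal projection on this space. Hence \(\bP_{j+1}\bU\bP_{j+1}\) is conditionally independent of \(\bP_j\bU\bP_j-\bP_{j+1}\bU\bP_{j+1}\). By symmetry of \(\bU\), observing this difference is equivalent to observing \(\bU\bs{a}_{j+1}\), so the claim holds for \(j+1\). The lemma follows from the case \(j=q\) and the identity \(\Cov(\bU'u)=(\|u\|^2I+uu^{\T})/N\).
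\end{proof}

\begin{theorem}[\textbf{Limits of decentralized tracking}]\label{th:lower}
Consider the game~\eqref{eq:hard} on any network satisfying Assumption~\ref{as:graph}, with \(0<\mu<1\).
\begin{itemize}
\item[(i)] Let \(D\ge2\). For any streaming strategy and any estimate \(\widehat{\z}_i\) formed from all that the agents ever observe:
\begin{align}
\E\|\widehat{\z}_i-\z_i\|^2\ge\mu^3/5,\qquad i\ge1+1/\mu
\end{align}
\item[(ii)] Suppose there are agents \(k,\ell\) such that no agent \(k'\) has both \(\dist(k,k')\le1\) and \(\dist(\ell,k')\le2\). This holds, for instance, if links are bidirectional and \(D\ge4\). For any \(q\)-evaluation strategy with square-integrable outputs, the centroid of the outputs of round \(i\) satisfies:
\begin{align}
\E\|\w_{c,i}-\z_i\|^2\ge\mu^4,\qquad i\ge2
\end{align}
\item[(iii)] Let \(r\ge0\) and \(0\le\tau<\tau_{r+1}(k)\). For any \(q\)-evaluation strategy, the output \(\widehat{\z}_i\) of agent \(k\) in round \(i+\tau\) satisfies:
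\begin{align}
\E\|\widehat{\z}_i-\z_i\|^2\ge(\mu^2/2)^{r+1},\qquad i\ge r+1
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
We include the seed in \(\cF_0\).

(i) Let \(\bs{a}_{k,j}\) be the point at which sample \((k,j)\) is evaluated, or zero if there is none, and let \(\bP_{k,j}\) project onto its orthogonal complement. Let \(\cO_i\subset\cF_i\) be generated by the seed and by all \(\bs{s}_{k,j}\) and \(\bU_{k,j}\bs{a}_{k,j}\) with \(j\le i\). Then \(\bs{a}_{k,i}\) is \(\cO_{i-1}\)-measurable and \(\widehat{\z}_i\) is \(\cO_\infty\)-measurable. Observations after time \(i\) are functions of \(\cO_i\) and of samples independent of \(\cF_i\). Hence \(\E\{\z_i|\cO_n\}=\E\{\z_i|\cO_i\}\) for \(i\le n\le\infty\), and the error is at least \(V_i\triangleq\E\|\bs{\eta}_i\|^2\), where \(\bs{\eta}_i=\z_i-\E\{\z_i|\cO_i\}\).

Write \(\widetilde{\bU}_k=\bP_{k,i}\bU_{k,i}\bP_{k,i}\) and \(\overline{\bU}_k=\bU_{k,i}-\widetilde{\bU}_k\). The matrix \(\overline{\bU}_k\) is \(\cO_i\)-measurable and has mean zero given \(\cF_{i-1}\). By Lemma~\ref{lem:gauss}, \(\widetilde{\bU}_k\) has mean zero given \(\cF_{i-1}\), \(\cO_i\) and the samples of the other agents. Subtracting from~\eqref{eq:hardrec} its conditional mean given \(\cO_i\) leaves:
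\begin{align}\label{eq:orth}
\bs{\eta}_i=(1-\mu)\bs{\eta}_{i-1}-\mu\Big(\sum_k\Pi_k\overline{\bU}_k\Big)\bs{\eta}_{i-1}-\mu\sum_k\Pi_k\widetilde{\bU}_k\z_{i-1}
\end{align}
By the same zero-mean properties, the first two terms and the \(K\) summands of the third are mutually orthogonal.

Choose \(\ell,k\) with \(\dist(\ell,k)\ge2\), and let \(i\ge2\). By causality, the pair consisting of \(\bP_{k,i}\) and \(\z_{i-1}+\mu\Pi_\ell\bs{s}_{\ell,i-1}\) is independent of \(\bs{s}_{\ell,i-1}\). Both \(\Tr(\Pi_k\bP_{k,i})\) and \(\Tr(\Pi_\ell\bP_{k,i})\) are at least \(N-1\). With Lemma~\ref{lem:gauss} and \(N\ge4\), we obtain:
\begin{align}
\E\|\Pi_k\widetilde{\bU}_k\z_{i-1}\|^2\ge\frac{N-1}{N}\,\E\|\bP_{k,i}\z_{i-1}\|^2\ge\Big(\frac{N-1}{N}\Big)^2\mu^2\ge\frac{\mu^2}{2}
\end{align}
Thus~\eqref{eq:orth} gives \(V_i\ge(1-\mu)^2V_{i-1}+\mu^4/2\), and for \(i\ge1+1/\mu\):
\begin{align}
V_i\ge\frac{\mu^4}{2}\cdot\frac{1-(1-\mu)^{2(i-1)}}{2\mu-\mu^2}\ge\frac{1-e^{-2}}{4}\,\mu^3\ge\frac{\mu^3}{5}
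\end{align}

(ii) Let \(\bs{Z}=\Pi_k\bU_{k,i}\Pi_\ell\bs{s}_{\ell,i-1}\), for which \(\E\|\bs{Z}\|^2\ge1\). This vector is orthogonal to any square-integrable function of the seed and the data that omits at least one of \(\bU_{k,i}\) and \(\bs{s}_{\ell,i-1}\). By causality, every output of round \(i\) is such a function. By two steps of~\eqref{eq:hardrec}, \(\z_i-\mu^2\bs{Z}\) is a sum of such functions. Hence \(\z_i-\w_{c,i}-\mu^2\bs{Z}\) is orthogonal to \(\bs{Z}\), and \(\E\|\z_i-\w_{c,i}\|^2\ge\mu^4\,\E\|\bs{Z}\|^2\).

(iii) By~\eqref{eq:tau}, there are agents \(k_1,\ldots,k_{r+2}=k\) with \(\sum_{j=1}^{r+1}c(k_j,k_{j+1})=\tau_{r+1}(k)\), and no such sequence has a larger sum. We may take consecutive agents to be distinct, since deleting a repetition and adding a different agent at the front does not decrease the sum. Define sample times and deadlines by:
\begin{align}
i_j=i-r-1+j,\qquad n_1=i_1-1,\qquad n_{j+1}=n_j+\dist(k_j,k_{j+1})
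\end{align}
Then \(i_{r+1}=i\) and \(n_{r+2}=i+\tau_{r+1}(k)\). Call an evaluation of sample \((k_j,i_j)\) \emph{early} if it is made by round \(n_j\). Let \(\bP_j\) project onto the orthogonal complement of the points of these early evaluations. Its corank is at most \(q\). The first sample arrives after its deadline, so \(\bP_1=I\).

Let \(\cH_1\) be generated by the seed and all data other than \(\bs{s}_{k_1,i_1}\). For \(2\le j\le r+1\), let \(\cH_j\) be generated by the seed, all data other than \(\bU_{k_j,i_j}\), and the products of \(\bU_{k_j,i_j}\) with its early points. In each case, information outside \(\cH_j\) can enter the network only at agent \(k_j\), and only after round \(n_j\). By causality, \(\bP_{j+1}\) is \(\cH_j\)-measurable for \(j\le r\). Likewise, \(\widehat{\z}_i\) is \(\cH_{r+1}\)-measurable, because \(i+\tau\le n_{r+2}-1\).

Set \(\bs{\alpha}_1=1\) and \(\bs{\alpha}_j=\|\bP_j\z_{i_j-1}\|^2\) for \(j\ge2\). Then:
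\begin{align}\label{eq:chain}
\Cov(\z_{i_j}\,|\,\cH_j)\succeq\frac{\mu^2\bs{\alpha}_j}{N}\,\Pi_{k_j}\bP_j\Pi_{k_j}
\end{align}
For \(j=1\), this is immediate from~\eqref{eq:hardrec}. For \(j\ge2\), the vector \(\z_{i_j-1}\) and all terms of~\eqref{eq:hardrec} at time \(i_j\) except \(\mu\Pi_{k_j}\bU_{k_j,i_j}\z_{i_j-1}\) are \(\cH_j\)-measurable. Lemma~\ref{lem:gauss} then applies, with the list of early points padded by zeros.

Any orthogonal projector \(P\) of corank at most \(q\) satisfies \(\Tr(P\,\Pi_{k_j}\bP_j\Pi_{k_j})\ge N-2q\ge N/2\). Taking \(P=\bP_{j+1}\) and using~\eqref{eq:chain}, we find for \(j\le r\):
\begin{align}
\E\,\bs{\alpha}_{j+1}=\E\|\bP_{j+1}\z_{i_j}\|^2\ge\E\Tr\big(\bP_{j+1}\Cov(\z_{i_j}\,|\,\cH_j)\big)\ge\frac{\mu^2}{2}\,\E\,\bs{\alpha}_j
\end{align}
Taking \(P=I\) for \(j=r+1\) gives \(\E\|\widehat{\z}_i-\z_i\|^2\ge\E\Tr\Cov(\z_i\,|\,\cH_{r+1})\ge(\mu^2/2)\,\E\,\bs{\alpha}_{r+1}\ge(\mu^2/2)^{r+1}\).
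\end{proof}

Theorems~\ref{th:replay} and~\ref{th:lower}(iii) together settle the trade-off between delay and accuracy. For any fixed budget of \(q\ge r+1\) evaluations per sample, the optimal worst-case tracking error of agent \(k\) is of order \(\mu^{2r+2}\) whenever \(\tau_r(k)\le\tau<\tau_{r+1}(k)\). If links are bidirectional and \(D\ge2\), alternating between the two ends of a diameter shows that \(\max_k\tau_r(k)=r(D-1)\). The best order that can be guaranteed to all agents with delay \(\tau\) is then:
\begin{align}
\mu^{\,2+2\lfloor\tau/(D-1)\rfloor}
\end{align}

\end{document}
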